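\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=27mm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\x}{{\bm x}}
\newcommand{\w}{{\bm w}}
\newcommand{\z}{{\bm z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MILE}{\mathrm{MILE}}

\begin{document}

\begin{center}
{\Large Short proofs of accuracy and convergence for\\[1mm]
distributionally robust level-set estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Suppose that an expensive black-box function $f(\x,\w)$ depends on a design
$\x$ and on an environment $\w$ whose distribution is known only to lie in a
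given family. A design is reliable if the worst-case probability of
$f(\x,\w)>h$ is larger than a level $\alpha$. Inatsu, Iwazaki and Takeuchi
(2021) gave a Gaussian process method for finding the reliable designs, with
one accuracy theorem and two convergence theorems. We give short,
self-contained proofs of all three, with the original constants. For accuracy,
we observe that with high probability no value of $f$ lies in the tolerance
band used by the method, in which case the output is exactly correct. For
convergence, we count the inputs whose lower credible bound jumps over this
band in one step. This single count controls both acquisition functions. It
also replaces the factor $2^{|\Omega|}$ in the original convergence conditions
by $|\Omega|$, where $\Omega$ is the set of environments.
\end{abstract}

\section{Introduction}
An engineer can test a product under conditions of her choice, but cannot
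choose the conditions under which it will be used. Often she does not even know
their distribution. She would like to find, with few tests, all designs that are
likely to meet a specification under every plausible distribution.

Write $f(\x,\w)$ for the performance of a design $\x\in\X$ in an environment
$\w\in\Omega$, and $h$ for the required performance. For a family $\mathcal A$
of distributions on $\Omega$, the distributionally robust probability threshold
robustness (DRPTR) measure is
\[
F(\x)=\inf_{p\in\mathcal A}\sum_{\w\in\Omega}\ind[f(\x,\w)>h]\,p(\w).
\]
Finding $\{\x : F(\x)>\alpha\}$ is a level-set estimation (LSE) problem.
Inatsu, Iwazaki and Takeuchi \cite{IIT} solved it by active learning with a
Gaussian process (GP) model. They proved that the output of their algorithm is
accurate with high probability, and they bounded its stopping time for each of
two acquisition functions (AFs).

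Their analysis has eight lemmas. The accuracy proof uses Chebyshev's inequality
to bound the mass of the environments with $f(\x,\w)$ in a tolerance band
$(h-\eta,h]$, and then carries this error through the infimum. The convergence
proof splits an expectation over as many as $2^{|\Omega|}$ binary patterns,
bounds a second expectation separately, and runs one stopping argument for each
AF. In this study, we replace these steps by two observations. First, the band
is probably \emph{empty}, so there is no error to carry. Second, each unit of
improvement rewarded by either AF needs its own input at which the lower
credible bound \emph{jumps over} the band, so it suffices to bound the expected
number of jumps.

\subsection{Related work}
The closest work is \cite{IIT}. The problem, the algorithm and the theorems
that we reprove are theirs, and we know of no other proof of these theorems.
Their choice of $\eta$ has a precursor in \cite{BPT}, which treats a known
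distribution of $\w$. It is used again, with an approximate accuracy guarantee,
for chance-constrained optimization in \cite{DRCC}.

Several of our ingredients are not new. The simultaneous credible intervals and
the bound on a sum of posterior variances are due to Srinivas et al.\
\cite{Srinivas}, and were applied to LSE by Gotovos et al.\ \cite{Gotovos}.
Zanette, Zhang and Kochenderfer \cite{Zanette} introduced the maximum
improvement for level-set estimation (MILE) criterion and its robust version.
They proved an asymptotic exploration guarantee by bounding the AF above and
below in terms of the posterior variance, with a Gaussian tail as the upper bound
when that variance is small. The finite-time argument of \cite{IIT} follows this
plan, and so does ours. The tail estimate in Lemma~\ref{lem:jump} is a variant
of theirs that needs no smallness assumption. More recently, Takeno
\cite{Takeno} bounded the expected regret of a different look-ahead AF with a
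variance bonus, for optimization rather than LSE.

Both of our observations have roots in the appendix of \cite{IIT}. Its Chebyshev
estimate bounds an indicator by the target accuracy $\xi$. This implicitly
empties the band when $\xi\le1$, although that consequence is not drawn. It also
picks, for each binary pattern, an input whose lower bound has to rise by
$\eta$. We count these inputs directly, which removes the patterns and merges the
two convergence proofs.

\subsection{Contributions}
\begin{itemize}
\item We prove the accuracy theorem \cite[Theorem 4.1]{IIT} by a union bound.
Whenever that theorem is nontrivial, we obtain exact recovery of the reliable
set with the same parameters.
\item We prove both convergence theorems \cite[Theorems 4.2 and 4.3]{IIT} by one
argument with one lemma. Their four and five conditions, respectively, imply a
common pair of conditions in which $2^{|\Omega|}$ does not appear.
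\end{itemize}
We use only Gaussian conditioning and elementary inequalities. No lemma from the
works above is assumed.

\section{Preliminary}
Let $\X$ and $\Omega$ be nonempty finite sets, put $N=|\X\times\Omega|$, and
abbreviate an input $(\x,\w)$ to $\z$. Evaluating $f$ at $\z$ returns
$f(\z)+\varepsilon$, where the noises $\varepsilon\sim\mathcal N(0,\sigma^2)$
are independent and $\sigma>0$. Let $\mathcal A$ be any nonempty family of
probability mass functions on $\Omega$, for example the ball around a reference
distribution used in \cite{IIT}. For $g:\Omega\to\{0,1\}$, set
\[
R(g)=\inf_{p\in\mathcal A}\sum_{\w\in\Omega}g(\w)p(\w).
\]
We need only that $R$ is monotone and takes values in $[0,1]$. Fix
$h\in\mathbb R$ and $\alpha\in(0,1)$. Then $F(\x)=R(\ind[f(\x,\cdot)>h])$, and
the sets to be estimated are
\[
H=\{\x\in\X : F(\x)>\alpha\},\qquad L=\X\setminus H .
\]

\paragraph{Gaussian process}
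The model for $f$ is $\mathcal{GP}(0,k)$, and as in \cite{IIT} we assume that
\[
0<\sigma_{\min}^2:=\min_{\z}k(\z,\z)\le\max_{\z}k(\z,\z)\le1 .
\]
The algorithm runs in rounds $t=1,2,\dots$, possibly after finitely many initial
observations at inputs chosen independently of $f$. We write $\mu_t$, $k_t$ and
$\sigma_t^2$ for the posterior mean, covariance and variance \emph{at the start}
of round $t$. Since the observations are noisy, $0<\sigma_t(\z)\le1$.

We denote the standard normal distribution function and density by $\Phi$ and
$\phi$. We use the usual bounds $2\Phi(-q)\le e^{-q^2/2}$ for $q\ge0$ and
$\Phi(-q)\le\phi(q)/q$ for $q>0$.

\section{The method of Inatsu, Iwazaki and Takeuchi}
\subsection{Credible interval and LSE}
Fix $\eta>0$ and a nondecreasing sequence $\beta_t>0$. The credible bounds for
$f$, for $\ind[f>h]$ and for $F$ are, in turn,
\begin{align*}
l_t&=\mu_t-\beta_t^{1/2}\sigma_t, &
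u_t&=\mu_t+\beta_t^{1/2}\sigma_t,\\
\tilde l_t&=\ind[l_t>h-\eta], &
\tilde u_t&=\ind[l_t>h-\eta\ \text{ or }\ u_t>h],\\
l_t^{(F)}(\x)&=R(\tilde l_t(\x,\cdot)), &
u_t^{(F)}(\x)&=R(\tilde u_t(\x,\cdot)).
\end{align*}
They divide the designs into
\[
H_t=\{\x : l_t^{(F)}(\x)>\alpha\},\quad
L_t=\{\x : u_t^{(F)}(\x)\le\alpha\},\quad
U_t=\{\x : l_t^{(F)}(\x)\le\alpha<u_t^{(F)}(\x)\}.
\]

\subsection{Acquisition function}
For a candidate input $\z^*$, draw a hypothetical observation
$y^*\sim\mathcal N(\mu_t(\z^*),\sigma_t^2(\z^*)+\sigma^2)$. Let $l_t^+$ be the
bound $l_t$ recomputed, with the same $\beta_t$, after $(\z^*,y^*)$ is added to
the data. The expected improvements for designs and for inputs are
\begin{align}
a_t(\z^*)&=\EE_{y^*}\sum_{\x\in U_t}
\ind\bigl[R(\ind[l_t^+(\x,\cdot)>h])>\alpha\bigr],\label{eq:a}\\
\MILE_t(\z^*)&=\EE_{y^*}\sum_{\z\in U_t\times\Omega}
\bigl(\ind[l_t^+(\z)>h]-\ind[l_t(\z)>h-\eta]\bigr).\label{eq:mile}
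\end{align}
With parameters $\gamma,\tilde\gamma>0$, the two AFs of \cite{IIT} are
\begin{equation}\label{eq:af}
a_t^{(1)}=\max\{a_t,\ \gamma\sigma_t\},\qquad
a_t^{(2)}=\max\{a_t,\ \gamma\,\MILE_t,\ \gamma\tilde\gamma\sigma_t\}.
\end{equation}

\paragraph{Algorithm 1}
Fix $i\in\{1,2\}$. In round $t$, compute $H_t$, $L_t$ and $U_t$. If
$U_t=\emptyset$, stop and return $(\hat H,\hat L)=(H_t,L_t)$. Otherwise, evaluate
$f$ at a maximizer $\z_t$ of $a_t^{(i)}$ over $\X\times\Omega$ and go to the next
round.

\medskip
The appendix of \cite{IIT} pairs $\beta_t$ with $t-1$ observations, while its
main text pairs $\beta_t$ with $t$ observations. Our formulation covers both:
take no initial observation, or regard the first evaluation as an initial one.
In either case, stopping by round $T$ means that at most $T$ evaluations are
made.

\section{Theoretical analysis}
This section states the results, which are proved in the Appendix. The
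misclassification loss is $e_\alpha(\x)=\max\{0,F(\x)-\alpha\}$ for $\x\in\hat L$
and $e_\alpha(\x)=\max\{0,\alpha-F(\x)\}$ for $\x\in\hat H$. The first assertion
below is \cite[Theorem 4.1]{IIT}.

\begin{theorem}\label{thm:acc}
Suppose that $f\sim\mathcal{GP}(0,k)$. For $\delta\in(0,1)$ and $\xi>0$, let
\begin{equation}\label{eq:par}
\beta_t=2\log\frac{N\pi^2t^2}{3\delta},\qquad
\eta=\min\Bigl\{\frac{\xi\sigma_{\min}}2,\
\frac{\xi^2\delta\sigma_{\min}}{8N}\Bigr\}.
\end{equation}
With probability at least $1-\delta$, the output of Algorithm 1 satisfies
$\max_{\x\in\X}e_\alpha(\x)\le\xi$. If $\xi\le1$, then with probability at least
$1-\delta$ it even satisfies $(\hat H,\hat L)=(H,L)$.
\end{theorem}

Next, we turn to convergence. The maximum information gain from $T$ observations
is
\[
\kappa_T=\max_{\z_1,\dots,\z_T}\tfrac12\log\det(\bm I+\sigma^{-2}\bm K),
\qquad \bm K=(k(\z_i,\z_j))_{i,j\le T}.
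\]
Repeated inputs are allowed, as they are when \cite{IIT} applies $\kappa_T$ to
the selected points. Put
\[
C_1=\frac{2}{\log(1+\sigma^{-2})},\qquad
v_T=\Bigl(\frac{C_1\kappa_T}{T}\Bigr)^{1/2},\qquad
\theta_T=\frac{\eta}{2\beta_T^{1/2}} .
\]
Let $\lambda=\gamma$ if $a_t^{(1)}$ is used, and
$\lambda=\min\{\gamma\tilde\gamma,\tilde\gamma\}$ if $a_t^{(2)}$ is used.

\begin{theorem}\label{thm:conv}
Let $\eta>0$, and let $\beta_t>0$ be nondecreasing. If a positive integer $T$
satisfies
\begin{equation}\label{eq:cond}
v_T\le\theta_T\qquad\text{and}\qquad
N\,\Phi\Bigl(\frac{\beta_T^{1/2}v_T}{\sigma}-\frac{\eta\sigma}{v_T}\Bigr)
\le\lambda\theta_T ,
\end{equation}
then Algorithm 1 stops by round $T$, whatever values are observed.
\end{theorem}

Theorems 4.2 and 4.3 of \cite{IIT} are the following special case.

\begin{corollary}\label{cor:conv}
Take the parameters \eqref{eq:par}, and suppose that
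\[
(1)\ \frac{\sigma^{-2}\beta_T^{1/2}C_1\kappa_T}{T}<\frac\eta2,\qquad
(2)\ \frac{\sigma^{-2}C_1\kappa_T}{T}<\frac{\eta^2}4,\qquad
(3)\ \frac{C_1\beta_T\kappa_T}{T}<\frac{\eta^2}4 .
\]
Write $D_T=\frac12\log\beta_T-T\eta^2\sigma^2/(8C_1\kappa_T)$. Algorithm 1 with
$a_t^{(1)}$ stops by round $T$ if, in addition,
\[
(4)\quad D_T<\log\bigl(|\X|^{-1}2^{-|\Omega|}\eta\gamma\sqrt{2\pi}/2\bigr).
\]
Algorithm 1 with $a_t^{(2)}$ stops by round $T$ if, in addition to (1)--(3),
\[
(4')\quad D_T<\log\bigl(|\X|^{-1}2^{-|\Omega|}\eta\gamma\tilde\gamma
\sqrt{2\pi}/2\bigr),\qquad
(5)\quad D_T<\log\bigl(N^{-1}\eta\tilde\gamma\sqrt{2\pi}/2\bigr).
\]
\end{corollary}

Such a $T$ always exists. Indeed, $\bm K$ has rank at most $N$ and trace at most
$T$, so $\kappa_T\le\frac N2\log(1+\sigma^{-2}T)$, while $\beta_T=O(\log T)$.

The proof shows that the corollary remains true with $2^{-|\Omega|}$ replaced by
$|\Omega|^{-1}$. Thus, in the lower bound that (4) or $(4')$ imposes on
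$T\eta^2\sigma^2/(8C_1\kappa_T)$, the term $|\Omega|\log2$ becomes
$\log|\Omega|$.

\section{Conclusion}
The guarantees of \cite{IIT} follow from two facts about the band $(h-\eta,h]$.
It probably contains no value of $f$, and an observation at an input of small
variance rarely moves a lower bound across it. These facts also give exact
recovery and weaker convergence conditions. Since the proofs use only the
monotonicity and the range of $R$, they apply to every monotone $[0,1]$-valued
function of the indicators $\ind[f(\x,\w)>h]$, $\w\in\Omega$.

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:acc}}
\begin{proof}
Since $e_\alpha\le1$, we may assume that $\xi\le1$.

The inputs are selected using past observations only. Hence, given the data at
the start of round $t$, we have $f(\z)\sim\mathcal N(\mu_t(\z),\sigma_t^2(\z))$.
The probability that $f(\z)\notin[l_t(\z),u_t(\z)]$ for some input in some round
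is therefore at most $N\sum_{t\ge1}e^{-\beta_t/2}=\delta/2$. The prior density of
each $f(\z)$ is at most $1/\sigma_{\min}$, so the probability that
$f(\z)\in(h-\eta,h]$ for some $\z$ is at most $N\eta/\sigma_{\min}\le\delta/8$.

Outside these two events, for every input and every round,
\[
l_t(\z)>h-\eta\ \Longrightarrow\ f(\z)>h-\eta\ \Longrightarrow\ f(\z)>h
\ \Longrightarrow\ u_t(\z)>h .
\]
Thus $\tilde l_t\le\ind[f>h]\le\tilde u_t$. Applying $R$ gives
$l_t^{(F)}\le F\le u_t^{(F)}$, so $H_t\subseteq H$ and $L_t\subseteq L$. At
termination $H_t\cup L_t=\X$, so both inclusions are equalities and the loss is
zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv} and Corollary \ref{cor:conv}}
We first bound both expected improvements at once.

\begin{lemma}\label{lem:jump}
For any round $t$ and candidate $\z^*$, put $\rho=\sigma_t(\z^*)/\sigma$. Then
\[
\max\{a_t(\z^*),\ \MILE_t(\z^*)\}\le
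N\,\Phi\bigl(\beta_t^{1/2}\rho-\eta/\rho\bigr).
\]
\end{lemma}

\begin{proof}
Say that $\z$ \emph{jumps} if $l_t(\z)\le h-\eta$ and $l_t^+(\z)>h$, and let $J$
be the number of inputs that jump. The summand for $\z$ in \eqref{eq:mile} is
positive only if $\z$ jumps. The summand for $\x\in U_t$ in \eqref{eq:a} is
positive only if some $(\x,\w)$ jumps, because otherwise
\[
R(\ind[l_t^+(\x,\cdot)>h])\le R(\tilde l_t(\x,\cdot))\le\alpha .
\]
All summands are at most $1$, so both sums are at most $J$. It remains to bound
$\EE_{y^*}J$.

Fix $\z$, and put $s=\sigma_t(\z)$ and
$c=|k_t(\z,\z^*)|/\sqrt{\sigma_t^2(\z^*)+\sigma^2}$. By the Cauchy--Schwarz
inequality, $c\le\rho s\le\rho$. Conditioning on $y^*$ adds $cZ$ to the mean at
$\z$, where $Z$ is standard normal, and changes the standard deviation from $s$
to $\sqrt{s^2-c^2}\ge s-c^2/s\ge s-c\rho$. Therefore
\[
l_t^+(\z)-l_t(\z)\le c\,\bigl(Z+\beta_t^{1/2}\rho\bigr).
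\]
If $\z$ jumps, the left side exceeds $\eta$. Since $0\le c\le\rho$, this forces
$Z+\beta_t^{1/2}\rho>\eta/\rho$, an event of probability
$\Phi(\beta_t^{1/2}\rho-\eta/\rho)$. Summing over the $N$ inputs proves the
lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Suppose that $U_1,\dots,U_T$ are all nonempty, so that $\z_1,\dots,\z_T$ are
selected. We first repeat the variance estimate of \cite{Srinivas}. Let $s_t^2$
be the posterior variance at $\z_t$ given only the observations of rounds
$1,\dots,t-1$, so that $\sigma_t^2(\z_t)\le s_t^2\le1$. Successive Schur
complements give $\det(\sigma^2\bm I+\bm K)=\prod_{t\le T}(\sigma^2+s_t^2)$. By
concavity of the logarithm,
\[
\sum_{t=1}^T\sigma_t^2(\z_t)\le
\sum_{t=1}^T\frac{\log(1+\sigma^{-2}s_t^2)}{\log(1+\sigma^{-2})}
\le C_1\kappa_T .
\]
Hence some round $t\le T$ has $\sigma_t(\z_t)\le v_T\le\theta_T$. The bound in
Lemma~\ref{lem:jump} increases with $\rho$ and $\beta_t$, so by \eqref{eq:cond}
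both $a_t(\z_t)$ and $\MILE_t(\z_t)$ are at most $\lambda\theta_T$. By
\eqref{eq:af} and the choice of $\lambda$, the AF in use satisfies
\[
a_t^{(i)}(\z_t)\le\gamma_i\theta_T,\qquad
\text{where }\gamma_1=\gamma,\ \gamma_2=\gamma\tilde\gamma .
\]

On the other hand, $U_t\ne\emptyset$ implies that
$\tilde l_t(\z)\ne\tilde u_t(\z)$ for some $\z$. This means that
$l_t(\z)\le h-\eta$ and $u_t(\z)>h$. Then $2\beta_t^{1/2}\sigma_t(\z)>\eta$, and
so
\[
a_t^{(i)}(\z)\ge\gamma_i\sigma_t(\z)>\gamma_i\theta_T .
\]
This contradicts the choice of $\z_t$ as a maximizer.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:conv}]
Put $\tau=\eta\sigma/(2v_T)$. Conditions (1), (2) and (3) say, respectively,
that $\beta_T^{1/2}v_T/\sigma<\tau$, that $\tau>1$, and that $v_T<\theta_T$. The
first two give
\[
N\,\Phi\bigl(\beta_T^{1/2}v_T/\sigma-2\tau\bigr)\le N\Phi(-\tau)\le N\phi(\tau).
\]
Since $D_T=\frac12\log\beta_T-\tau^2/2$, exponentiating (4), $(4')$ and (5)
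turns them into
\[
|\X|2^{|\Omega|}\phi(\tau)<\gamma\theta_T,\qquad
|\X|2^{|\Omega|}\phi(\tau)<\gamma\tilde\gamma\theta_T,\qquad
N\phi(\tau)<\tilde\gamma\theta_T .
\]
As $N=|\X||\Omega|\le|\X|2^{|\Omega|}$, we get $N\phi(\tau)<\lambda\theta_T$ for
either AF. Thus \eqref{eq:cond} holds, and Theorem~\ref{thm:conv} applies.
\end{proof}

\end{document}
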